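# An Elementary Convergence Proof for Constraint-Based Task Offloading in Wireless Edge Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that share an edge server can be coordinated by slowly tuning a limit on how often each one offloads. Fox, De Pellegrini and Altman tune these limits by finite differences, and their main theorem asserts convergence to a locally optimal value. Its proof combines an envelope theorem with an imported stochastic approximation theorem. We give a direct argument that uses neither, based on a closed form for the objective and on the distance to one test point. The assertion needs a correction, since a two-device system satisfies all its hypotheses and converges to a saddle. We prove that saddles are the only obstruction. Under the original hypotheses, almost every run either accumulates at a saddle or converges to a locally optimal value.

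## 1 Introduction

When several devices offload to one server, each slows down the others. The DCC framework (Decentralized Coordination via CMDPs) of Fox, De Pellegrini and Altman [1] gives device $i$ an offloading limit $\theta_i$. Each device solves its own constrained Markov decision process (CMDP). A slow outer loop then adjusts $\theta$ to reduce the sum $\hat J(\theta)$ of the optimal values.

Theorem 1 of [1] states that this loop converges to a locally optimal value of $\hat J$. The proof shows that $\hat J$ is differentiable almost everywhere, using Lagrangian duality and the envelope theorem of [3]. It then invokes Proposition 1 of [4] on an unspecified subset containing the initial point. Two difficulties remain: $\hat J$ has kinks, which the iterates may approach, and it has stationary points that are not local minima. The first can be overcome by elementary means. The second makes the literal statement false, so the theorem we prove is a corrected one.

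This note contributes the following:

- We prove the conclusion of [1, Theorem 1] on almost every run that does not accumulate at a saddle. No hypothesis on the steps, the perturbations or the congestion function is added, and evaluations may be noisy.
- The proof quotes only two facts: the occupation measures of a finite MDP form a polytope, and $L^2$-bounded martingales converge. It uses no duality, envelope theorem, limiting differential equation or stochastic approximation theorem.
- We show that the exception for saddles cannot be removed, even with linear congestion and the initialization $\theta=0$ used in [1].

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves convergence, with some proofs deferred to Appendix A. Section 5 gives the counterexample and Section 6 concludes.

## 2 Related works

Projected stochastic approximation is usually studied by the ODE method [5]. One interpolates the iterates, proves equicontinuity, and identifies the limits as solutions of a projected differential equation. Borowski and Miasojedow [6] give the details for boxes. For nonsmooth objectives the equation becomes a differential inclusion [7, 8], and [9] treats a zeroth-order method in this way.

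The closest work to ours is that of Ermoliev and Norkin [10], on projected stochastic generalized gradient methods. The second part of our Theorem 1 has the same form as their conclusion. We borrow two ideas from this line of work. Expansion (9) is a finite-difference version of Norkin's generalized differentiability [11], and the level-crossing argument goes back to Nurminskii [12]. Applying Sard's theorem piece by piece is also standard [8], as is the piecewise linear dependence of a CMDP on its budget [2, 15].

Tracking the squared distance to a minimizer is the classical proof for convex subgradient methods, and it is used for sharp semismooth problems in [14]. Davis and Drusvyatskiy [13] compare instead with a nearby proximal point. Their argument requires weak convexity, which $\hat J$ lacks in general. Here the comparison point is a short step along a descent direction, and one distance inequality handles the kinks, the projection and the noise together.

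## 3 System model

### 3.1 Markovian formulation

There are $N$ agents. Each controls a finite MDP with a fixed initial distribution and discount factor $\gamma\in(0,1)$, and has a policy that never offloads. For a policy $\pi$ of agent $i$, let

$$U_i(\pi)=\mathbb E_\pi\sum_{\tau\ge0}\gamma^\tau u_i(s_\tau,a_\tau),\qquad K_i(\pi)=\mathbb E_\pi\sum_{\tau\ge0}\gamma^\tau\,\mathbb I[a_\tau=a_{\rm crowd}],$$

where $u_i$ is the local term and $a_{\rm crowd}$ is the offloading action. As in [1], all objectives are minimized.

The congestion function $d:[1,\infty)\to\mathbb R$ is $C^1$ and either convex or concave, with $d(1)=0$ and $d'>0$ on $(1,\infty)$. These properties follow from the assumptions of [1]. Write $v_{-i}=\sum_{j\ne i}v_j$ for any vector $v$, and set

$$V_i(t,x)=\min_{\pi:\,K_i(\pi)\le t}\big[U_i(\pi)+d(1+x)K_i(\pi)\big],\qquad \hat J(\theta)=\sum_iV_i(\theta_i,\theta_{-i}).$$

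The admissible constraint vectors form a compact convex set $\Theta\subset[0,\infty)^N$.

A perturbation may make an argument of $V_i$ negative, a case that [1] leaves undefined. We use the reflections

$$V_i(-t,x)=2V_i(0,x)-V_i(t,x),\qquad V_i(t,-x)=2V_i(t,0)-V_i(t,x),$$

which can be computed from feasible problems. This convention plays no role if the perturbed arguments stay nonnegative.

### 3.2 Update of the constraints

Let $\alpha_n,c_n>0$ be deterministic, with $c_n\to0$. The perturbations $(\Delta_n)_i$ are independent copies of a zero-mean variable $\Delta$, independent of the history $\mathcal F_n$ up to the computation of $\theta^n$. Starting from $\theta^0\in\Theta$, the algorithm sets

$$\theta^{n+1}=\Pi_\Theta(\theta^n-\alpha_n\hat g_n),\tag{1}$$

where $\Pi_\Theta$ is the Euclidean projection. With $\theta=\theta^n$ and $\epsilon_i=c_n(\Delta_n)_i$, the estimate is

$$(\hat g_n)_i=\frac{V_i(\theta_i+\epsilon_i,\theta_{-i})-V_i(\theta_i,\theta_{-i})}{\epsilon_i}+\sum_{j\ne i}\frac{V_j(\theta_j,\theta_{-j}+\epsilon_{ij})-V_j(\theta_j,\theta_{-j})}{\epsilon_{ij}}.\tag{2}$$

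The choice $\epsilon_{ij}=\epsilon_i$ gives the difference quotient of $\hat J$ in coordinate $i$, as in [1, Section 4.4]. The choice $\epsilon_{ij}=\epsilon_j$ gives the version with three evaluations per agent [1, Section 4.5]. Both have the same mean, which we denote by $g(\theta,c_n)$, and all our results apply to both.

The analysis in [1] assumes that the local problems are solved exactly. More generally, we allow each value in (2) to carry an error. Conditionally on $\mathcal F_n$ and $\Delta_n$, the errors must have mean $o(c_n)$ and second moment $O(1)$, with deterministic bounds.

**Assumption 1** (hypotheses of [1, Theorem 1]).

- $\sum_n\alpha_n=\infty$ and $\sum_n(\alpha_n/c_n)^2<\infty$;
- $\mathbb E|\Delta|^{-2}<\infty$.

## 4 Using a test point for proving convergence

The argument has four steps:

- **Closed form** (Section 4.1): each $V_i$ is a finite sum of products of one-variable functions.
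- **Test point** (Section 4.2): near a nonstationary point, the mean update moves towards a fixed point $y$ unless the objective has already dropped.
- **Descent** (Section 4.3): the squared distance to $y$ cannot become negative, so the objective does drop.
- **Convergence** (Section 4.4): the objective can therefore oscillate only across stationary values.

### 4.1 Writing the objective function in closed form

Call $f:\mathbb R\to\mathbb R$ *piecewise smooth* if it is bounded, Lipschitz and $C^1$ outside a finite set, and the one-sided limits $f'(t\pm)$ exist everywhere. A *kink* is a point where these limits differ.

**Lemma 1.** *For each agent there are finite sequences $0=k_{i0}<k_{i1}<\cdots$ and $b_{i1}>b_{i2}>\cdots$ such that*

$$V_i(t,x)=V_i(0,0)-\sum_l\phi_{il}(t)\,\psi_{il}(x).\tag{3}$$

*The factors are piecewise smooth, have no kink at $0$, and for $t,x\ge0$ are given by*

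$$\phi_{il}(t)=\min(t,k_{il})-\min(t,k_{i,l-1}),\qquad\psi_{il}(x)=\big(b_{il}-d(1+x)\big)^+.$$

*Proof.* See Appendix A.1. ∎

The agent thus spends its budget on blocks of decreasing benefit $b_{il}$, as long as the benefit exceeds the price $d(1+x)$. In particular, $\hat J$ is $C^1$ outside finitely many hyperplanes, and the same holds for each of its summands. This recovers Lemma 2 of [1].

For $\bar\theta\in\Theta$, put $f_i=V_i(\cdot,\bar\theta_{-i})$ and $h_i=V_i(\bar\theta_i,\cdot)$. Define the upper slope in direction $v$ by

$$\sigma(\bar\theta;v)=\sum_i\Big(\max_\pm\big[f_i'(\bar\theta_i\pm)\,v_i\big]+\max_\pm\big[h_i'(\bar\theta_{-i}\pm)\,v_{-i}\big]\Big).$$

We call $\bar\theta$ *stationary* if $\sigma(\bar\theta;z-\bar\theta)\ge0$ for every $z\in\Theta$. Away from kinks, $\sigma(\bar\theta;v)=\langle\nabla\hat J(\bar\theta),v\rangle$, so this is the usual first-order condition. A *saddle* is a stationary point that is not a local minimizer of $\hat J$ on $\Theta$.

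### 4.2 Finding a test point

**Lemma 2.** *Let $\bar\theta\in\Theta$ be nonstationary. There are points $y\in\Theta\setminus\{\bar\theta\}$, arbitrarily close to $\bar\theta$, with the following property. For some $\delta>0$ and all sufficiently small $c$,*

$$\langle g(\theta,c),\theta-y\rangle\ \ge\ \hat J(\theta)-\hat J(\bar\theta)+3\delta\tag{4}$$

*on the set $B=\{\theta\in\Theta:|\theta-y|\le2|\bar\theta-y|\}$.*

*Proof.* We take $y$ a short step from $\bar\theta$ along a direction of negative upper slope. The computation is in Appendix A.2. ∎

### 4.3 Descent near a nonstationary point

Let $\bar g_n=\mathbb E[\hat g_n\mid\mathcal F_n]$ and $\xi_n=\hat g_n-\bar g_n$. The $V_i$ are bounded and $\mathbb E|\Delta|^{-2}<\infty$, so the conditions on the errors give

$$\bar g_n-g(\theta^n,c_n)\to0,\qquad\mathbb E|\hat g_n|^2=O(c_n^{-2}).$$

Under Assumption 1, the three series

$$\sum_n\alpha_n^2|\hat g_n|^2,\qquad\sum_n\alpha_n\xi_n,\qquad\sum_n\alpha_n\langle\xi_n,\theta^n\rangle\tag{5}$$

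therefore converge almost surely. Indeed, the first has finite mean, and the partial sums of the other two are $L^2$-bounded martingales.

Fix a run on which they converge. The rest of the proof is deterministic. We have $|\theta^{n+1}-\theta^n|\le\alpha_n|\hat g_n|\to0$. Since projection does not increase distances, every $y\in\Theta$ satisfies

$$|\theta^{n+1}-y|^2\le|\theta^n-y|^2-2\alpha_n\langle\bar g_n,\theta^n-y\rangle+R_n,\tag{6}$$

where $R_n=\alpha_n^2|\hat g_n|^2-2\alpha_n\langle\xi_n,\theta^n-y\rangle$. By (5), $\sum_nR_n$ converges for every $y$.

**Lemma 3.** *Suppose that $m_k\to\infty$ and $\theta^{m_k}\to\bar\theta$, where $\bar\theta$ is nonstationary. Let $w>\hat J(\bar\theta)$. There is $\delta>0$ such that, for all large $k$, the sequence $(\hat J(\theta^n))_{n\ge m_k}$ falls below $\hat J(\bar\theta)-\delta$, and does so before taking any value $\ge w$.*

*Proof.* Take $y,\delta,B$ from Lemma 2, with $r=|\bar\theta-y|$ so small that $\hat J<w$ on $B$. Call an index $n$ *high* if $\theta^n\in B$ and $\hat J(\theta^n)\ge\hat J(\bar\theta)-\delta$. By (4), every sufficiently large high index satisfies $\langle\bar g_n,\theta^n-y\rangle\ge\delta$.

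Let $m=m_k$ with $k$ large, so that $|\theta^m-y|^2\le2r^2$ and $\sum_{j=m}^nR_j\le r^2$ for all $n\ge m$. If $m,\dots,n$ are all high, summing (6) gives

$$|\theta^{n+1}-y|^2\le3r^2-2\delta\sum_{j=m}^n\alpha_j.$$

Since $\sum\alpha_j=\infty$, there is a first index $p\ge m$ that is not high. The same inequality shows that $\theta^m,\dots,\theta^p$ all lie in $B$, where $\hat J<w$. As $p$ is not high, $\hat J(\theta^p)<\hat J(\bar\theta)-\delta$. ∎

### 4.4 Convergence via level crossings

Write $\underline J=\liminf_n\hat J(\theta^n)$ and $\overline J=\limsup_n\hat J(\theta^n)$.

**Theorem 1.** *Under Assumption 1, the following hold with probability one.*

1. *Unless $(\theta^n)$ accumulates at a saddle, $\hat J(\theta^n)$ converges to a locally optimal value of $\min_\Theta\hat J$, and every accumulation point of $(\theta^n)$ is a local minimizer.*
2. *In all cases, every accumulation point with value $\underline J$ is stationary, and every number in $(\underline J,\overline J)$ is the value of $\hat J$ at a stationary accumulation point.*

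*Proof.* We begin with part 2. If an accumulation point with value $\underline J$ were nonstationary, Lemma 3 would give $\hat J(\theta^n)<\underline J-\delta$ infinitely often, which is impossible.

Now let $\underline J<\nu<w<\overline J$. Choose $n_k\to\infty$ with $\hat J(\theta^{n_k})\ge w$, and let $m_k-1$ be the last earlier index with value below $\nu$. Then $m_k\to\infty$, and $\hat J(\theta^{m_k})\to\nu$ because $\theta^{n+1}-\theta^n\to0$. Along a subsequence, $\theta^{m_k}\to\bar\theta$ with $\hat J(\bar\theta)=\nu$. From index $m_k$ the values reach $w$ without falling below $\nu$. By Lemma 3, $\bar\theta$ is stationary.

For part 1, note that there are only countably many locally optimal values. Indeed, each is the minimum of $\hat J$ on the intersection of $\Theta$ with a ball of rational center and radius. If no accumulation point is a saddle, part 2 shows that every number in $(\underline J,\overline J)$ is such a value. Hence $\underline J=\overline J$. By part 2 again, every accumulation point is stationary, and so is a local minimizer. ∎

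Theorem 1 covers the localized situation to which the proof in [1] appeals. If the iterates eventually stay in a closed set whose only stationary point is a local minimizer $\theta^\star$, then $\theta^n\to\theta^\star$. If the global minimizer is the only stationary point in $\Theta$, the iterates converge to it from every initial point. Neither statement requires differentiability.

### 4.5 Guarantees in the presence of saddles

The next two results are not needed for Theorem 1. They describe what remains true on runs that do approach a saddle.

**Proposition 1.** *Let $\Theta$ be a polytope and let $d$ be $C^N$ on $(1,\infty)$, for example $d(n)=(n-1)^p$ with $p\ge1$. Under Assumption 1, almost surely $\hat J(\theta^n)$ converges and every accumulation point is stationary.*

*Proof.* See Appendix A.3. ∎

By (3), $\hat J$ never exceeds $\hat J(0)$, its value when nobody offloads. Below this value, stationarity gives local optimality to first order, even at kinks.

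**Proposition 2.** *Let $\Theta=\prod_i[0,\theta_i^{\max}]$. If $\bar\theta$ is stationary and $\hat J(\bar\theta)<\hat J(0)$, then $\hat J(z)\ge\hat J(\bar\theta)-o(|z-\bar\theta|)$ as $z\to\bar\theta$ in $\Theta$.*

*Proof.* See Appendix A.4. ∎

## 5 A toy model converging to a saddle

**Proposition 3.** *There is a system satisfying all hypotheses of [1, Theorem 1] in which, on every run, $\hat J(\theta^n)$ converges to a value that is not locally optimal.*

*Proof.* Take two agents, each with one state and two actions. Let $u_i=-1$ for offloading and $u_i=0$ otherwise, and let $d(n)=n-1$ and $\Theta=[0,1]^2$. Offloading alone is strictly beneficial, as Assumption 1 of [1] requires.

Here $U_i=-K_i$, and $K_i$ can take any value in $[0,1]$. Hence $V_i(t,x)=t(x-1)$ on $[0,1]^2$, and by reflection on $[-1,1]^2$. Therefore

$$\hat J(\theta)=2\big(\theta_1-\tfrac12\big)\big(\theta_2-\tfrac12\big)-\tfrac12 .$$

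The only local minimizers on $\Theta$ are $(1,0)$ and $(0,1)$, both with value $-1$.

Use exact evaluations, $\theta^0=0$, uniform signs $\Delta=\pm1$, $\alpha_n=1/(n+3)$ and $c_n=\frac12(n+1)^{-1/4}$. Assumption 1 holds. While $\theta^n\in[0,\frac12]^2$, all arguments in (2) lie in $[-1,1]$, where $V_i$ is affine in each variable. Both versions of (2) then give $\hat g_n=(2\theta_2^n-1,\,2\theta_1^n-1)$, whatever the signs. By induction,

$$\theta_1^n=\theta_2^n=\frac12-\frac1{(n+1)(n+2)}.$$

Thus $\hat J(\theta^n)\to-\frac12$. ∎

The same $V_i$ arise with a local term that depends only on the state. Let the state record whether the previous action was offloading, start in the state "no", and set $u_i=-1/\gamma$ in the state "yes" and $u_i=0$ otherwise.

## 6 Conclusions

The convergence of the constraint updates in DCC follows from a closed form for the local values and one distance inequality. The limit is a locally optimal value unless the iterates accumulate at a saddle, and the hypotheses of [1] do not exclude that event.

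Our counterexample uses symmetry and exact evaluations. For smooth problems, sufficiently rich noise prevents convergence to linearly unstable points [17]. We have not proved such a result for DCC, and it would require assumptions beyond those of [1].

## References

[1] A. Fox, F. De Pellegrini and E. Altman. Multi-agent reinforcement learning for task offloading in wireless edge networks. arXiv:2509.01257, 2025.

[2] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[3] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica* 70, 2002.

[4] P. L'Ecuyer and P. W. Glynn. Stochastic optimization by simulation: convergence proofs for the GI/G/1 queue in steady-state. *Management Science* 40:1562–1578, 1994.

[5] H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

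[6] M. Borowski and B. Miasojedow. Convergence of projected stochastic approximation algorithm. arXiv:2501.08256, 2025.

[7] S. Majewski, B. Miasojedow and E. Moulines. Analysis of nonsmooth stochastic approximation: the differential inclusion approach. arXiv:1805.01916, 2018.

[8] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics* 20, 2020.

[9] A. K. Paul and S. Bhatnagar. Zeroth-order non-smooth non-convex optimization via Gaussian smoothing. arXiv:2508.11073, 2025.

[10] Y. M. Ermoliev and V. I. Norkin. Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems. *Cybernetics and Systems Analysis* 34:196–215, 1998.

[11] V. I. Norkin. Generalized-differentiable functions. *Cybernetics* 16, 1980.

[12] E. A. Nurminskii. *Numerical Methods for Solving Deterministic and Stochastic Minimax Problems* (in Russian). Naukova Dumka, 1979.

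[13] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29, 2019.

[14] V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[15] C. Boutilier and T. Lu. Budget allocation using weakly coupled, constrained Markov decision processes. *UAI*, 2016.

[16] A. Sard. The measure of the critical values of differentiable maps. *Bulletin of the AMS* 48, 1942.

[17] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

## A Theoretical proofs

### A.1 Proof of Lemma 1

We use one standard fact [2, Chapter 3]. In a finite discounted MDP with a given initial distribution, the set of occupation measures of all policies is the convex hull of those of the finitely many stationary deterministic policies.

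Drop the index $i$. Both $K$ and $U$ are linear in the occupation measure, so the attainable pairs $(K,U)$ form a convex polygon, possibly degenerate. The least value of $K$ on it is $0$. Its lower boundary is the graph of a convex piecewise affine function $F$, with nodes $0=k_0<\dots<k_q$ and slopes $-b_1<\dots<-b_q$. Hence, for $t,x\ge0$,

$$V(t,x)=\min_{0\le k\le\min(t,k_q)}\big[F(k)+k\,d(1+x)\big].$$

On $[k_{l-1},k_l]$ the bracket has slope $d(1+x)-b_l$, which increases with $l$. The minimum is reached by increasing $k$ from $0$ while the slope is negative and the constraint allows it. This gives (3) for $t,x\ge0$.

Each $\phi_l$ is bounded and piecewise affine. Each $\psi_l$ takes values in $[0,b_l^+]$ and has at most one kink, since $d$ is $C^1$ and strictly increasing. It is also Lipschitz. If $d$ is concave, then $0\le d'\le d'(1)$. If $d$ is convex, then $d\to\infty$ and $\psi_l$ vanishes outside a bounded interval.

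Finally, extend each factor by $f(-t)=2f(0)-f(t)$. The result is piecewise smooth, has no kink at $0$, and makes (3) valid for negative arguments. ∎

### A.2 Proof of Lemma 2

**One variable.** Let $f$ be piecewise smooth with Lipschitz constant $L$, and fix $\bar t$. Put $\epsilon=c\Delta$ and

$$Q=\frac{f(t+\epsilon)-f(t)}{\epsilon},\qquad f^c(t)=\mathbb E\,Q.$$

The quotient $Q$ is the average of $f'$ between $t$ and $t+\epsilon$, and $|Q|\le L$. By Fatou's lemma, for every real $a$,

$$\limsup_{t\to\bar t,\ c\to0}f^c(t)\,a\le\max_\pm\big[f'(\bar t\pm)\,a\big].\tag{7}$$

Let $\omega(\rho)$ be the larger of the oscillations of $f'$ on $(\bar t-\rho,\bar t)$ and on $(\bar t,\bar t+\rho)$. Then $\omega(\rho)\to0$ as $\rho\to0$, and we claim that

$$\big|(t-\bar t)f^c(t)-\big(f(t)-f(\bar t)\big)\big|\le|t-\bar t|\,\omega(2|t-\bar t|)+2Lc\,\mathbb E|\Delta|.\tag{8}$$

If $|\epsilon|\le|t-\bar t|$, then $Q$ and $(f(t)-f(\bar t))/(t-\bar t)$ are averages of $f'$ on the same side of $\bar t$, within distance $2|t-\bar t|$ of it. They differ by at most $\omega(2|t-\bar t|)$. Otherwise, $(t-\bar t)Q$ and $f(t)-f(\bar t)$ are both at most $L|\epsilon|$ in absolute value. Taking expectations proves (8). Here $\mathbb E|\Delta|<\infty$ because $\Delta$ has a mean.

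**Summing over the agents.** Let $f_i,h_i$ be the sections of $V_i$ at $\bar\theta$ from Section 4.1. The factors in (3) are Lipschitz, so, uniformly in $c$,

$$\hat J(\theta)-\hat J(\bar\theta)=\sum_i\big[f_i(\theta_i)-f_i(\bar\theta_i)+h_i(\theta_{-i})-h_i(\bar\theta_{-i})\big]+O(|\theta-\bar\theta|^2),$$

$$\langle g(\theta,c),v\rangle=\sum_i\big[f_i^c(\theta_i)\,v_i+h_i^c(\theta_{-i})\,v_{-i}\big]+O(|\theta-\bar\theta|\,|v|).$$

Taking $v=\theta-\bar\theta$ and applying (8) to each term gives

$$\langle g(\theta,c),\theta-\bar\theta\rangle=\hat J(\theta)-\hat J(\bar\theta)+o(|\theta-\bar\theta|)+O(c),\tag{9}$$

where the first error is uniform in $c$ and the second in $\theta$. For fixed $v$, (7) gives

$$\limsup_{\theta\to\bar\theta,\ c\to0}\langle g(\theta,c),v\rangle\le\sigma(\bar\theta;v).\tag{10}$$

**Conclusion of the proof.** Since $\bar\theta$ is nonstationary, there is $v$ with $\bar\theta+v\in\Theta$ and $\sigma(\bar\theta;v)=-5\kappa<0$. For $s\in(0,1]$, put $y=\bar\theta+sv\in\Theta$. On $B$ we have $|\theta-\bar\theta|\le3s|v|$.

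Take $s$ small enough, and then $c$ small enough. On $B$, the errors in (9) total at most $s\kappa$, and (10) gives $\langle g(\theta,c),v\rangle\le-4\kappa$. Hence

$$\langle g(\theta,c),\theta-y\rangle=\langle g(\theta,c),\theta-\bar\theta\rangle-s\langle g(\theta,c),v\rangle\ge\hat J(\theta)-\hat J(\bar\theta)+3s\kappa.$$

This is (4) with $\delta=s\kappa$. ∎

### A.3 Proof of Proposition 1

Sard's theorem [16] states that the critical values of a real $C^m$ function on an open subset of $\mathbb R^m$, $m\ge1$, have Lebesgue measure zero.

Consider the hyperplanes defining $\Theta$, together with the hyperplanes $\theta_i=k_{il}$, $\theta_{-i}=0$ and $d(1+\theta_{-i})=b_{il}$. They partition $\Theta$ into finitely many relatively open convex cells. On a cell $C$, each form $\theta_i$ or $\theta_{-i}$ is either constant, or avoids $0$ and all kinks of the corresponding factors.

By (3), $\hat J|_C$ is therefore $C^N$, and its derivative along any $v$ parallel to $C$ is $\sigma(\theta;v)$. Short steps along both $v$ and $-v$ stay in $C$, so a stationary point in $C$ is a critical point of $\hat J|_C$. By Sard's theorem, the stationary values have measure zero. Part 2 of Theorem 1 then forces $\underline J=\overline J$, and shows that every accumulation point is stationary. ∎

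### A.4 Proof of Proposition 2

Call an agent $i$ with $\bar\theta_i>0$ *active* if $\psi_{i1}(\bar\theta_{-i})>0$, and *slack* if $f_i$ is constant near $\bar\theta_i$. (Set $\psi_{i1}=0$ if the sum in (3) is empty.) Since the $b_{il}$ decrease, agent $i$ is slack whenever some $l$ has $\phi_{il}(\bar\theta_i)>0$ and $\psi_{il}(\bar\theta_{-i})=0$. In particular, every agent with $\bar\theta_i>0$ is active or slack. Some agent is active because $\hat J(\bar\theta)<\hat J(0)$.

There cannot be an active agent $i$ and a different slack agent $j$. Otherwise, let $v$ be the displacement that sets $\bar\theta_j$ to zero. All the $h_m$ are nondecreasing and $\bar\theta_{-i}\ge\bar\theta_j>0$, so

$$\sigma(\bar\theta;v)\le-\bar\theta_j\,\phi_{i1}(\bar\theta_i)\,d'(1+\bar\theta_{-i})<0,$$

contrary to stationarity.

Suppose that some $h_j$ has a kink at $\bar\theta_{-j}$. Then $\bar\theta_{-j}>0$, and some $l$ has $\phi_{jl}(\bar\theta_j)>0$ and $b_{jl}=d(1+\bar\theta_{-j})$. So $j$ is slack, and must be the only active agent. But another agent has a positive constraint and is then slack, a contradiction.

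Thus every $h_i$ is differentiable at $\bar\theta_{-i}$. Every $f_i$ is convex on $[0,\infty)$ and has no kink at $0$, so $\max_\pm[f_i'(\bar\theta_i\pm)v_i]$ is its directional derivative. The expansion of $\hat J$ in Appendix A.2 now gives

$$\hat J(z)-\hat J(\bar\theta)=\sigma(\bar\theta;z-\bar\theta)+o(|z-\bar\theta|),$$

and the first term on the right is nonnegative by stationarity. ∎
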